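# Minimax Rates for Risk-Averse Federated Domain Generalization Under Hidden Dirichlet Mixing of Working Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fault detector trained across factories must be reliable in a single working condition, yet each factory's records blend several conditions. This paper determines how many factories are needed to undo the blending. Conditions come from an arbitrary unknown population, and each factory mixes them with Dirichlet shares of known total concentration $\alpha$. The conditions, their number and the shares are hidden. The task is to select from a finite class a detector whose expected error in excess of a tolerance, on a fresh condition from the population, is within $\varepsilon$ of the best. For any fixed class with at least two detectors and any tolerance in $(0,1)$ other than $1/2$, the minimax number of factories is $\Theta(\varepsilon^{-2})$ for $\alpha<3/2$ and $\Theta(\varepsilon^{-(2\alpha-1)}\log^{-(2\alpha-3)}(1/\varepsilon))$ for $\alpha>3/2$, provided each factory holds order $\varepsilon^{-2}\log^2(1/\varepsilon)$ records. The same exponents hold, up to logarithms, at $\alpha=3/2$ and for conditional value at risk with tail fraction below $1/2$. The upper bound is attained by an explicit estimator that uses only local error rates and never identifies a condition. The lower bound holds even if all raw data are pooled.**

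***Index Terms*—Federated domain generalization, Dirichlet mixing, minimax rates, fault detection.**

## I. Introduction

Cross-factory fault detection is useful only if the shared model keeps working under the speed, load and sensor placement that it meets in service. Li et al. [1] pose this as a federated domain generalization (FedDG) problem. In their protocol, each training factory holds a mixture of working conditions, while each test factory runs a single condition. Their method, FedASAM, combines weighted sharpness with server momentum. Its theory concerns optimization and leaves open how well any method can do in this setting.

The mismatch between training and testing matters as soon as one cares about bad conditions. A factory's error rate is an average over its conditions, so a failure in one condition can hide behind success in the others. Optimizing the tail of the factory error rates can therefore select the wrong detector even with infinite data (Section IV-A). Recovering the conditions themselves requires assumptions that make them identifiable.

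We model the shares by Dirichlet allocation, the usual device for generating heterogeneous clients [2], and ask two questions. Can tail risk over single conditions be optimized with no assumption on what the conditions look like? If so, how many factories does it take?

Under Dirichlet mixing with known concentration $\alpha$ and a finite detector class, the contributions are as follows.

1) We give a federated estimator of condition-level tail risk. It needs no condition labels, no shares, no bound on the number of conditions and no separation between them.
2) We determine the minimax excess risk for the expected error above a tolerance, up to constants, for every $\alpha\ne3/2$. The class is fixed, the tolerance is not $1/2$, and local datasets are large enough. The rate with $K$ factories is $K^{-1/2}$ for $\alpha<3/2$, as if there were no mixing. For $\alpha>3/2$ its exponent is $1/(2\alpha-1)$.
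3) We obtain the same exponents for conditional value at risk (CVaR) with tail fraction below $1/2$. We also show that the required number of records per factory is nearly optimal whenever $K$ is polynomial in $1/\varepsilon$.

## II. Related Works

### A. Tail Risk in Domain Generalization

The model of domains drawn from a population goes back to Blanchard et al. [3]. Eastwood et al. [4] optimize quantiles of the domain risk. Dwork et al. [5] characterize how many domains are needed when some hypothesis is good on all of them. In federated learning, Pillutla et al. [6] optimize the CVaR of client losses, and Najafi et al. [7] certify the distribution of client risk. These works observe the domains separately, or treat each client as one domain. Here the risk of a single domain is never observed.

### B. Clients That Mix Domains

Bai et al. [8] benchmark FedDG when clients and domains do not coincide. Marfoq et al. [9] fit a finite mixture shared by the clients. Spectral methods recover Dirichlet-mixed components when these are linearly independent and the concentration is known [10]. Nguyen [11] studies posterior concentration for the base measure of a Dirichlet process. Our guarantees also cover populations whose components are linearly dependent.

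### C. Recovering a Distribution From Averages

Duval and Kappus [12] estimate a density from sums of a fixed number of copies, assuming a nonvanishing characteristic function. Vinayak et al. [13] estimate a population of Bernoulli parameters. Our lower bound on the local sample size uses moment matching in the same spirit.

Our main tool is the Markov–Krein, or Cifarelli–Regazzini, identity for Dirichlet averages [14], [15]. Gaffi et al. [16] invert this correspondence when the law of the average is known exactly. We know of no earlier minimax rate for inverting it from samples. Contour-integral estimators are familiar from random matrix theory [17], and Taylor-series debiasing and moment-matched alternatives are standard devices. The new steps are a variance bound that is uniform over populations, a threshold that adapts to concentrated populations, and a matching lower bound.

## III. Proposed Method

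### A. Preliminaries

A *working condition* is a distribution $P$ of a labeled record $(X,Y)$. A detector $h$ has error $r_h(P)=P(h(X)\ne Y)$. Conditions come from an unknown population $\Pi$, and $\mu_h$ denotes the law of $r_h(P)$ for $P\sim\Pi$.

*Definition 1:* Under *Dirichlet mixing* with concentration $\alpha>0$, factories $k=1,\dots,K$ independently draw $Q_k$ from the Dirichlet process with parameter $\alpha\Pi$. Factory $k$ then draws $N$ independent records from $\int P\,dQ_k(P)$.

If $\Pi$ puts masses $\pi_1,\dots,\pi_I$ on $I$ conditions, each factory mixes them with $\mathrm{Dir}(\alpha\pi_1,\dots,\alpha\pi_I)$ shares. If $\Pi$ has no atoms, a fresh condition has almost surely occurred in no factory.

Fix $h$, write $\mu=\mu_h$, and let $R=\int r_h\,dQ_k$ be the true error rate of a factory. We use the following identity [14], [15]. For $z\in\mathbb C\setminus(-\infty,1]$, with principal branches,

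$$S(z):=\mathbb E\,(z-R)^{-\alpha}=\exp\Big(-\alpha\int\log(z-r)\,d\mu(r)\Big).\tag{1}$$

Differentiating in $z$ gives

$$T(z):=\mathbb E\,(z-R)^{-\alpha-1}=S(z)G(z),\qquad G(z):=\int\frac{d\mu(r)}{z-r}.\tag{2}$$

Thus the condition-level transform $G$ is a ratio of two factory-level averages.

### B. Problem Formulation

*Definition 2:* The *exceedance* at tolerance $\tau$ and the *CVaR* at tail fraction $\delta$ are

$$U_\tau(h)=\int(r-\tau)_+\,d\mu_h(r),\qquad \mathrm{CVaR}_\delta(h)=\min_{s\in[0,1]}\{s+U_s(h)/\delta\}.$$

The second is the average error over the worst fraction $\delta$ of conditions. For either criterion $F$ and a detector class $\mathcal H$, the minimax excess risk is

$$\mathfrak R(K,N)=\inf_{\hat h}\sup_\Pi\ \mathbb E\Big[F(\hat h)-\min_{h\in\mathcal H}F(h)\Big].$$

The infimum is over all rules, possibly randomized, that see all $KN$ records and output a member of $\mathcal H$.

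The rates are expressed through

$$\rho_\alpha(n)=\begin{cases}n^{-1/2},&\alpha<3/2,\\ n^{-1/2}\log n,&\alpha=3/2,\\ n^{-\frac1{2\alpha-1}}(\log n)^{-\frac{2\alpha-3}{2\alpha-1}},&\alpha>3/2.\end{cases}$$

### C. Contour Aggregation Algorithm

Fix a parameter $p\ge2$. Put $n=K/p$, $y_0=\rho_\alpha(n)$ and $L=\lceil(\alpha+3)\log_2n\rceil$.

*1) Local Statistics on the Client Side:* A factory forms $L+1$ disjoint blocks of $\lfloor N/(L+1)\rfloor$ records and computes the error rates $\hat R_0,\dots,\hat R_L$ of $h$ on them. Let $D_l$ be $\hat R_0-\hat R_l$ clipped to $[-y_0/4,y_0/4]$. For $b\in\{\alpha,\alpha+1\}$, define

$$\xi_b(z)=\sum_{j=0}^L\binom{-b}{j}(z-\hat R_0)^{-b-j}\prod_{l=1}^jD_l.\tag{3}$$

This is a nearly unbiased estimate of $(z-R)^{-b}$.

*2) Aggregation on the Server Side:* Let $\hat S$ and $\hat T$ be the averages of $\xi_\alpha$ and $\xi_{\alpha+1}$ over factories. For $s\in[0,1]$, let $\Gamma_s$ be the polygonal path $s\to s+i\to2+i\to2$. Put $d(z)=\operatorname{Im}z$ on its first leg and $d(z)=1$ on the other two. With $\lambda_0=5^{-\alpha/2}/3$ and $y_*=y_0\log n$, set

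$$\lambda(z)=\begin{cases}\lambda_0,&\alpha\le3/2,\\ \lambda_0\max\{1,(y_*/d(z))^{2\alpha-1}\},&\alpha>3/2.\end{cases}$$

If $d\ge y_0$ and $|\hat S|\ge\lambda$, let $\hat W$ be the projection of $d\,\hat T/\hat S$ onto the closed unit disc. Otherwise let $\hat W=0$. The estimate of $U_s(h)$ is

$$\hat U_s(h)=-\frac1\pi\operatorname{Im}\int_{\Gamma_s}\frac{z-s}{d(z)}\,\hat W(z)\,dz.\tag{4}$$

**Algorithm 1** Contour aggregation

1. For each $h\in\mathcal H$, each factory computes its block error rates, which determine (3).
2. The server forms $\hat S$ and $\hat T$ and evaluates (4).
3. For exceedance, it outputs a minimizer of $\hat U_\tau(h)$. For CVaR, it outputs a minimizer of $\min_{s\in\{0,1/K,\dots,1\}}\{s+\hat U_s(h)/\delta\}$.

### D. Theoretical Analysis

*Assumption 1 (Dirichlet Mixing):* The data follow Definition 1, with $\Pi$ arbitrary.

*Assumption 2 (Known Concentration):* The learner knows $\alpha$.

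*Assumption 3 (Finite Class):* $\mathcal H$ is finite.

*Theorem 1:* Under Assumptions 1–3, there are constants $C$ and $n_0$, depending only on $\alpha$, such that the following holds whenever $n=K/p\ge n_0$ and $N\ge C\rho_\alpha(n)^{-2}\log^2n$.

(a) For every $\Pi$, $h$ and $s\in[0,1]$,
$$\|\hat U_s(h)-U_s(h)\|_{L^p}\le C\rho_\alpha(n).$$

(b) With $p=2+\log|\mathcal H|$, Algorithm 1 has expected excess exceedance at most $C\rho_\alpha(n)$. The same bound is attainable for the criterion $\int u\,d\mu_h$, for any convex 1-Lipschitz cost $u$.

(c) With $p=2+\log((K+1)|\mathcal H|)$, Algorithm 1 has expected excess CVaR at most $C\rho_\alpha(n)/\delta$.

*Theorem 2:* Under Assumptions 1–3, suppose that $\mathcal H$ contains two detectors that disagree at some input. Let the criterion be $U_\tau$ with $\tau\in(0,1)\setminus\{1/2\}$, or $\mathrm{CVaR}_\delta$ with $\delta\in(0,1/2)$. The constants below depend only on $\alpha$, the criterion and, in (b), $\eta$.

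(a) For all large $K$ and every $N$,
$$\mathfrak R(K,N)\ge\begin{cases}c\,\rho_\alpha(K),&\alpha\ne3/2,\\ c\,K^{-1/2},&\alpha=3/2.\end{cases}$$
This holds even if $\Pi$ is restricted to at most $2\alpha+6$ conditions.

(b) For every $\eta>0$ and all $K,N\ge1$, we have $\mathfrak R(K,N)\ge c\,K^{-\eta}N^{-1/2}$.

*Corollary 1:* Fix $\mathcal H$ and $\tau$ as in Theorem 2, and let $\alpha\neq3/2$. If $N\ge C\rho_\alpha(K)^{-2}\log^2K$, the minimax excess exceedance is $\Theta(\rho_\alpha(K))$ as $K\to\infty$.

With enough local records, excess risk $\varepsilon$ therefore takes the following worst-case number of factories.

| Concentration | Number of factories |
|---|---|
| $\alpha<3/2$ | $\Theta(\varepsilon^{-2})$ |
| $\alpha=3/2$ | between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ |
| $\alpha>3/2$ | $\Theta\big(\varepsilon^{-(2\alpha-1)}\log^{-(2\alpha-3)}(1/\varepsilon)\big)$ |

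The threshold has a simple source. For $\alpha\ge1$, the relative noise of $\hat S$ at height $y$ is at most of order $K^{-1/2}y^{1/2-\alpha}$. This is integrable at $y=0$ exactly when $\alpha<3/2$.

Theorem 2 applies to every training procedure, including FedASAM with any hyperparameters. Part (b) shows that $N\ge\varepsilon^{-2+o(1)}$ is necessary when $K$ is polynomial in $1/\varepsilon$. The proofs are in Appendices A–C.

## IV. Analytical Study

### A. Comparison With Factory-Level Objectives

Let $h_1$ have error 0 on half of the conditions and error 1 on the rest, so that $U_\tau(h_1)=(1-\tau)/2$. Its factory error $R$ is $\mathrm{Beta}(\alpha/2,\alpha/2)$. For $\tau\in(0,1)$ we have $(r-\tau)_+<(1-\tau)r$ on $(0,1)$, so $\mathbb E(R-\tau)_+<(1-\tau)/2$.

Let $h_2$ have constant error $r_2$, with $r_2-\tau$ strictly between these two values. Then $h_2$ is the better detector. Yet both the factory-level exceedance and the mean error prefer $h_1$, however much data is available.

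### B. Role of the Concentration

Assumption 2 cannot simply be dropped. If $\alpha=3$ and $\mu$ is uniform on $\{0,1\}$, then $R\sim\mathrm{Beta}(3/2,3/2)$. By (1), the same law arises from $\alpha=1$ with the arcsine law $\mu$. In the single-input model of Appendix C, these two situations generate identical data but have different tail risks.

### C. Relation to Weighted Gradient Aggregation

Identity (1) also yields an aggregation rule for gradients. Replace the error by a loss in $[0,1]$ with uniformly bounded gradient in a parameter $\theta$, and let $u$ be a real entire function. Differentiating (1) in $\theta$ gives

$$\int\frac{\nabla r_\theta}{z-r_\theta}\,d\Pi=\frac{\mathbb E[(z-R)^{-\alpha-1}\nabla R]}{S(z)}.$$

The ratio $(z-r)^{-\alpha-1}/S(z)$ is single valued off $[0,1]$. Cauchy's formula on a contour around $[0,1]$ then gives

$$\nabla\!\int u(r_\theta)\,d\Pi=\mathbb E[\omega(R)\nabla R],\qquad \omega(r)=\frac1{2\pi i}\oint u'(z)\frac{(z-r)^{-\alpha-1}}{S(z)}\,dz.$$

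The condition-level gradient is thus a signed reweighting of ordinary factory gradients. For $u(r)=r^2$, the weight is $2((\alpha+1)R-\alpha\mathbb ER)$. This is a population identity, and we make no convergence claim for it.

## V. Conclusion

Under Dirichlet mixing with known concentration, tail risk over single working conditions can be optimized over a finite class without identifying any condition. Mixing leaves the rate in $K$ unchanged below $\alpha=3/2$. Above that value it raises the worst-case number of factories to order $\varepsilon^{-(2\alpha-1)}$, up to logarithms.

A logarithmic gap remains at $\alpha=3/2$ and for CVaR, and the lower bounds do not address the dependence on $|\mathcal H|$. The results are statistical, since Algorithm 1 searches over $\mathcal H$. Other laws for the shares are not covered.

## Appendix A: Two Properties of the Transforms

In Appendices A and B, constants depend only on $\alpha$. Put $\kappa=\alpha$ for $\alpha<1$, and $\kappa=\alpha-1/2$ for $\alpha\ge1$. Then $\kappa<1$ exactly when $\alpha<3/2$.

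*Lemma 1:* $U_s(h)=-\pi^{-1}\operatorname{Im}\int_{\Gamma_s}(z-s)G(z)\,dz$.

*Proof:* For $r\in[0,1]\setminus\{s\}$,

$$\int_{\Gamma_s}\frac{z-s}{z-r}\,dz=2-s+(r-s)\big[\log(2-r)-\log|s-r|-i\pi\mathbf 1\{r>s\}\big].$$

The imaginary part is $-\pi(r-s)_+$, and this also holds for $r=s$. The integrand is uniformly bounded, so we may integrate against $\mu$. ∎

*Lemma 2:* Let $z=x+iy$ with $y>0$.

(i) If $\alpha>1$, then

$$\mathbb E\frac1{z-R}=(\alpha-1)e^{i\pi(\alpha-1)/2}\int_0^\infty t^{\alpha-2}S(z+it)\,dt,\tag{5}$$

$$(\alpha-1)\int_0^\infty t^{\alpha-2}|S(z+it)|\,dt\le\alpha|S(z)|^{1/\alpha}.\tag{6}$$

Inequality (6) also holds at $y=0$ if $x$ is outside the support of $\mu$, with $|S(x)|$ defined by the right side of (1).

(ii) For every $\alpha>0$, if $x\in[0,1]$ and $y\le1$, then

$$\mathbb E|z-R|^{-2\alpha}\le Cy^{-2\kappa}|S(z)|.$$

*Proof:* For $\operatorname{Re}v>0$, the beta integral gives $\int_0^\infty t^{\alpha-2}(t+v)^{-\alpha}dt=1/((\alpha-1)v)$. Taking $v=-i(z-R)$ and expectations gives (5), the classical inversion formula for generalized Stieltjes transforms.

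By (1), $|S(z+it)|\le\min\{|S(z)|,t^{-\alpha}\}$. Splitting the integral at $t=|S(z)|^{-1/\alpha}$ gives (6).

For (ii), note that $|S(z)|\ge2^{-\alpha/2}$ by (1). For $\alpha<1$, the bound $|z-R|\ge y$ now suffices. For $\alpha\ge1$,

$$y\,\mathbb E|z-R|^{-2}=-\operatorname{Im}\mathbb E(z-R)^{-1}\le\alpha|S(z)|^{1/\alpha}\le C|S(z)|.$$

The first inequality follows from (i), or directly when $\alpha=1$. Finally, $|z-R|^{-2\alpha}\le y^{2-2\alpha}|z-R|^{-2}$. ∎

## Appendix B: Proof of Theorem 1

Take $n_0$ large enough that $n^{-1/2}\le y_0<y_*<1$ and $\log(1/y_*)\ge c\log n$.

*Lemma 3:* For $z\in\Gamma_s$ with $d(z)\ge y_0$ and $b\in\{\alpha,\alpha+1\}$,

$$|\xi_b|\le Cd^{-b},\qquad |\mathbb E\xi_b-\mathbb E(z-R)^{-b}|\le Cn^{-2},\qquad \mathbb E|\xi_b|^2\le C\,\mathbb E|z-R|^{-2b}+Cn^{-2}.$$

*Proof:* We have $|z-\hat R_0|\ge d\ge y_0$ and $|D_l|\le y_0/4$. The binomial series therefore gives $|\xi_b|\le(4/3)^b|z-\hat R_0|^{-b}$, which proves the first bound.

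Given $R$, the block error rates are independent with mean $R$. By Hoeffding's inequality and the condition on $N$, each lies within $y_0/8$ of $R$ except with probability $n^{-\alpha-3}$. The event $|\hat R_0-R|>y_0/8$ thus contributes at most $Cn^{-\alpha-3}y_0^{-2b}\le Cn^{-2}$ to the bias and to the second moment. Off this event, $|z-\hat R_0|\ge\frac78|z-R|$, which proves the third bound.

Condition on $(R,\hat R_0)$ off the same event. The $D_l$ are independent with a common mean $\bar D$, and

$$|\bar D|\le y_0/4,\qquad|\bar D-(\hat R_0-R)|\le n^{-\alpha-3}.$$

The conditional mean of $\xi_b$ is the degree-$L$ Taylor polynomial of $(z-\hat R_0+\bar D)^{-b}$ in $\bar D$. The Taylor remainder is at most $2^{b-L}y_0^{-b}$. Replacing $\bar D$ by $\hat R_0-R$ changes the function by at most $Cy_0^{-b-1}n^{-\alpha-3}$. Both errors are $O(n^{-2})$. ∎

Put

$$W=dG,\qquad\Delta=|\hat S-S|+d|\hat T-T|,\qquad\sigma=\max\{|S|,\lambda\}.$$

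Note that $|W|\le1$ on $\Gamma_s$.

*Lemma 4:* Where $d\ge y_0$, either $|\hat W-W|\le4\Delta/\sigma$, or else $\hat W=0$ and $|S|\le2\lambda$.

*Proof:* If $\Delta>\sigma/2$, use $|\hat W-W|\le2$. So assume $\Delta\le\sigma/2$.

If $|\hat S|<\lambda$, then $\hat W=0$ and $|S|<\lambda+\sigma/2$, which forces $|S|\le2\lambda$.

If $|\hat S|\ge\lambda$, then $|\hat S|\ge\sigma/2$. By (2),
$$d\hat T-W\hat S=d(\hat T-T)-W(\hat S-S).$$
Hence $|d\hat T/\hat S-W|\le2\Delta/\sigma$. Projection onto the unit disc does not increase this distance. ∎

*Proof of (a):* We use the moment form of Bernstein's inequality [18]. An average of $K$ i.i.d. variables bounded by $B$, with second moment at most $v$, deviates from its mean by at most $C(\sqrt{vp/K}+Bp/K)$ in $L^p$.

On the last two legs of $\Gamma_s$, the statistics are bounded by a constant, so $\|\Delta\|_p\le Cn^{-1/2}$. There $|S|\ge5^{-\alpha/2}>2\lambda$. By Lemma 4, these legs contribute $O(n^{-1/2})$ to the error.

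On the first leg, write $z=s+iy$. By Lemma 1 and (4), its contribution is $\pi^{-1}\int_0^1\operatorname{Im}(\hat W-W)\,dy$. Here

$$-\operatorname{Im}W=m(y):=\int\frac{y^2}{(r-s)^2+y^2}\,d\mu(r)\in[0,1].$$

Heights $y<y_0$ contribute at most $y_0$.

For $y\ge y_0$, apply Bernstein's inequality to $\xi_\alpha$ and $y\xi_{\alpha+1}$. By Lemmas 2(ii) and 3, both are bounded by $Cy^{-\alpha}$ and have second moment at most $Cy^{-2\kappa}|S|$. Since $y^{-\alpha}/n\le n^{-1/2}y^{-\kappa}$ and $|S|\geq 2^{-\alpha/2}$, we get

$$\|\Delta\|_p\le Cn^{-1/2}y^{-\kappa}|S|^{1/2}.$$

Lemma 4 and $|S|^{1/2}/\sigma\le\lambda^{-1/2}$ now give

$$\|\operatorname{Im}(\hat W-W)\|_p\le Cn^{-1/2}y^{-\kappa}\lambda^{-1/2}+m(y)\,\mathbf 1\{|S|\le2\lambda\}.\tag{7}$$

The indicator vanishes wherever $\lambda=\lambda_0$. For $\alpha\le3/2$, integrating (7) over $[y_0,1]$ gives $C\rho_\alpha(n)$.

Now let $\alpha>3/2$ and $\ell=\log n$. Then $\kappa>1$ and $n^{-1/2}y^{-\kappa}=\ell^{-1}(y_*/y)^\kappa$. The first term of (7) is at most $C\ell^{-1}\min\{1,(y_*/y)^\kappa\}$, whose integral is $O(y_*/\ell)$.

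The second term of (7) occurs only for $y<y_*$. By (1),
$$\partial_y\log|S(s+iy)|=-\alpha m(y)/y,$$
and $m$ is nondecreasing. Therefore

$$|S(s+iy)|\ge|S(s+i)|\,y^{-\alpha m(y)}\ge2^{-\alpha/2}y^{-\alpha m(y)}.$$

If $|S|\le2\lambda=2\lambda_0(y_*/y)^{2\kappa}$, it follows that $\alpha m(y)\log(1/y)\le2\kappa\log(y_*/y)$. Since $\log(1/y)\ge c\ell$, we obtain

$$m(y)\le C\ell^{-1}\log(y_*/y).$$

This also integrates to $O(y_*/\ell)$. As $y_*/\ell=\rho_\alpha(n)$, Minkowski's inequality proves (a).

*Proof of (b) and (c):* For at most $e^p$ random variables $Z_j$, we have $\mathbb E\max_j|Z_j|\le e\max_j\|Z_j\|_p$. The excess risk of an empirical minimizer is at most twice the uniform estimation error. This proves (b) for $U_\tau$.

For a convex 1-Lipschitz $u$, write

$$\int u\,d\mu_h=u(0)+u'(0+)U_0(h)+\int_{(0,1)}U_s(h)\,du'(s).$$

The measure $du'$ has mass at most 2. Substitute $\hat U_s$ and apply Minkowski's inequality.

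For (c), take the maximum over detectors and grid points. The map $s\mapsto s+U_s/\delta$ is $1/\delta$-Lipschitz, so the grid costs at most $1/(K\delta)$. ∎

## Appendix C: Proof of Theorem 2

Write $[x]$ for the point mass at $x$. For exceedance, set $\delta=1/4$ in the constructions. For CVaR, set $\tau=3/4$. Constants may depend on $\alpha$, $\tau$, $\delta$ and the integer $M$ below.

### A. Reduction to Testing

Let two detectors predict labels $b_1\ne b_2$ at an input $X_0$. Let condition $P_r$ always have input $X_0$, with label $b_2$ with probability $r$ and label $b_1$ otherwise. Predicting $b_1$ has error $r$, predicting $b_2$ has error $1-r$, and any other prediction has error 1. A factory's records are i.i.d. from $P_R$, so they depend on the population only through $R$.

Let $\mu_+$ and $\mu_-$ be two laws of $r$ that are exchanged by $r\mapsto1-r$. Suppose the criterion of $\mu_+$ exceeds that of $\mu_-$ by $g>0$. Then $b_2$ is optimal under $\mu_+$, $b_1$ is optimal under $\mu_-$, and a wrong choice costs at least $g$. Le Cam's two-point bound [19] gives

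$$\mathfrak R(K,N)\ge g(1-\mathrm{TV})/2,\tag{8}$$

where TV is the total variation distance between the two laws of the data. If $H^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$ is the squared Hellinger distance between the densities of $R$, then $\mathrm{TV}\le\sqrt{KH^2}$ for every $N$.

### B. Part (a) for $\alpha\le3/2$

Take
$$\mu_\pm=(\delta/2\pm\gamma)[1]+(\delta/2\mp\gamma)[0]+(1-\delta)[1/2].$$
The gap is $2\gamma(1-\tau)$ for exceedance and $\gamma/\delta$ for CVaR. The Dirichlet share vectors form a smooth exponential family, so $H^2\le C\gamma^2$. Choose $\gamma=c/\sqrt K$ with $c$ small and apply (8).

### C. Two Populations With Narrow Clusters

Let $M\ge2$ be even. Let $\nu_\pm$ be the laws of $(2Z-M)/M$, where $Z\sim\mathrm{Bin}(M,1/2)$ is conditioned on each of the two parities. Both laws are symmetric on $[-1,1]$. Their moments of order below $M$ agree, because an $M$-th finite difference annihilates polynomials of lower degree. Moreover,

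$$\sum_j(-1)^j\binom Mj(j-M/2)_+=\pm\binom{M-2}{M/2-1}\ne0.$$

We may therefore label them so that $g_M:=\int\max\{v,0\}\,d(\nu_+-\nu_-)(v)>0$.

Let $c_0$ be one third of the smallest distance between the points $0,\tau,1/2,1-\tau,1$. Let $0<w\le c_0/2$ and $0<a<\min\{\delta,1-2\delta,1/(16\alpha)\}$. With $V_\pm\sim\nu_\pm$, define

$$\mu_\pm=(\delta-\tfrac a2)([0]+[1])+(1-2\delta-a)[\tfrac12]+a\,\mathrm{Law}(\tau+wV_\pm)+a\,\mathrm{Law}(1-\tau+wV_\mp).\tag{9}$$

These laws are mirror images, and each has $M+4$ atoms.

The function $(r-\tau)_+$ is affine on the cluster at $1-\tau$, so the exceedance gap is $awg_M$. For CVaR, $\tau=3/4$ is a $(1-\delta)$-quantile of both laws and hence attains the minimum in Definition 2. The gap is then $awg_M/\delta$.

### D. Part (a) for $\alpha>3/2$

Let $M$ be the smallest even integer with $M\ge2\alpha$, so that $M+4\le2\alpha+6$. Under either law, $R$ is a nonconstant linear function of a Dirichlet vector, so it has a density $f_\pm$. Apply Stieltjes inversion to (5), with dominated convergence justified by (6). For almost every $x$,

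$$|f_+(x)-f_-(x)|\le C\int_0^\infty t^{\alpha-2}|S_+(x+it)-S_-(x+it)|\,dt.\tag{10}$$

Put $\Lambda(\zeta)=\int\log(\zeta-v)\,d(\nu_+-\nu_-)(v)$. Moment matching gives $|\Lambda(\zeta)|\le C|\zeta|^{-M}$ for $|\zeta|\ge2$. For $|\zeta|\le2$, we have $|\Lambda(\zeta)|\le C(1+|\log\operatorname{Im}\zeta|)$. Hence, for $t>0$,

$$|\Lambda(x+it)|\le C(1+t^{-1/8})(1+|x|)^{-1}(1+t)^{1-M}.\tag{11}$$

By (1) and the inequality $|e^A-e^B|\le\max\{|e^A|,|e^B|\}\,|A-B|$,

$$|S_+-S_-|(z)\le\alpha a\max_\pm|S_\pm(z)|\sum_{x_0\in\{\tau,1-\tau\}}\Big|\Lambda\Big(\frac{z-x_0}w\Big)\Big|.\tag{12}$$

Let $\mathcal J$ be the set of points within $c_0$ of $\tau$ or $1-\tau$. We treat $\mathcal J$ and its complement separately.

*1) Difference on $\mathcal J$:* Here $x$ is at least $c_0$ away from the three fixed atoms. The clusters have total mass $2a$, so (1) gives $|S_\pm(x+it)|\le Ct^{-2\alpha a}$. Insert (11) and (12) into (10) and rescale $t$ by $w$. The resulting integral converges uniformly in $a$, because $\alpha>3/2$, $2\alpha a\le1/8$ and $M\ge2\alpha$. Thus

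$$|f_+-f_-|(x)\le Ca\,w^{\alpha-1-2\alpha a}\sum_{x_0}\big(1+|x-x_0|/w\big)^{-1}.$$

Squaring and integrating gives

$$\int_{\mathcal J}(f_+-f_-)^2\le Ca^2w^{2\alpha-1-4\alpha a}.\tag{13}$$

*2) Density on $\mathcal J$:* Let $B$ be the total share of the conditions other than 0 and 1. Then
$$R=(1-B)Z_1+Z_2,\qquad 0\le Z_2\le B,$$
where $Z_1\sim\mathrm{Beta}(\alpha(\delta-a/2),\alpha(\delta-a/2))$ is independent of $(B,Z_2)$. The beta parameters of $Z_1$ and $B$ stay in a compact subset of $(0,\infty)$.

So the event $B\le c_0/2$ has probability at least $c$. On this event, $(x-Z_2)/(1-B)\in[c_0/2,1-c_0/2]$ for every $x\in\mathcal J$. Hence $f_\pm\ge c$ on $\mathcal J$.

*3) Difference off $\mathcal J$:* Here the sum in (12) is at most $Cw^M$. By (10) and (6),

$$|f_+-f_-|(x)\le Caw^M\sum_\pm|S_\pm(x)|^{1/\alpha}\le Caw^M\prod_{x_1\in\{0,1/2,1\}}|x-x_1|^{-\mu_+(\{x_1\})}.$$

Each of these masses is at most $\max\{\delta,1-2\delta\}<1$. The integral over $[0,1]\setminus\mathcal J$ is therefore at most $Caw^M$.

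*4) Choice of parameters:* On $\mathcal J$, bound $(\sqrt{f_+}-\sqrt{f_-})^2$ by $(f_+-f_-)^2/f_-$. Elsewhere, bound it by $|f_+-f_-|$. The three steps give

$$H^2\le Ca^2w^{2\alpha-1-4\alpha a}+Caw^{2\alpha}.$$

Choose
$$a=\frac1{\log K},\qquad w=c_1\Big(\frac{\log^2K}{K}\Big)^{1/(2\alpha-1)}.$$
For large $K$ we have $w\ge1/K$, so $w^{-4\alpha a}\le e^{4\alpha}$. Hence $KH^2\le Cc_1^{2\alpha-1}+o(1)\le1/4$ for small $c_1$. The gap is at least $awg_M=c_1g_M\rho_\alpha(K)$, and (8) proves (a).

### E. Part (b)

Use (9) with a fixed admissible $a$ and an even $M\ge1/\eta$. Reveal to the learner which of the five groups (three atoms and two clusters) produced each record. These group labels have the same law under both populations, and they are independent of the normalized shares within the clusters. The two clusters' normalized shares are also independent of each other.

Consider the cluster at $\tau$. Its error rate is $\tau+w\bar V_\pm$, where $\bar V_\pm\in[-1,1]$ is a Dirichlet average with parameter $\alpha a\nu_\pm$. Expanding (1) at infinity shows that the first $j$ moments of such an average depend only on the first $j$ moments of its base measure. So $\bar V_+$ and $\bar V_-$ have equal moments of order below $M$.

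Suppose the cluster supplies $N'\le N$ records. Put $v_0=\sqrt{\tau(1-\tau)}$ and $\chi_l=(\mathbf 1\{Y_l=b_2\}-\tau)/v_0$. The likelihood ratio of these records against $P_\tau$ is

$$\mathbb E_{\bar V_\pm}\prod_{l=1}^{N'}\Big(1+\frac{w\bar V_\pm\chi_l}{v_0}\Big)=\sum_j\Big(\frac w{v_0}\Big)^j\,\mathbb E\bar V_\pm^j\;e_j(\chi),$$

where $e_j$ is the $j$-th elementary symmetric polynomial. Under $P_\tau$, we have $\mathbb Ee_j^2=\binom{N'}j\le N^j$.

The terms with $j<M$ agree under the two populations. If $w\sqrt N/v_0\le1/2$, the total variation distance for this cluster is therefore at most $2(w\sqrt N/v_0)^M$. The other cluster obeys the same bound. Summing over clusters and factories gives

$$\mathrm{TV}\le4K(w\sqrt N/v_0)^M.$$

Take $w=\frac12\min\{v_0,c_0\}(8K)^{-1/M}N^{-1/2}$. Then $\mathrm{TV}\le1/2$, and (8) proves (b). ∎
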